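# The distance to ill-conditioning attainable by small perturbations of variational inequalities on a cube

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Variational inequalities on the cube $[0,1]^n$ of Euclidean space are considered, for operators whose derivative is bounded and Lipschitz with fixed constants. We ask how far from ill-conditioning such a problem can be moved by a perturbation of size $\varepsilon$, measured by the uniform plus the Lipschitz norm. For $n\ge2$ and $\varepsilon\le\min\{1/n,2^{-40}\}$ we prove that the worst-case answer is $\varepsilon^{\Theta(\kappa)}$, where $\kappa=1+\log n/\log\log(1/\varepsilon)$. Thus a quasi-polynomial distance can always be attained, while a polynomial one cannot, even for affine operators. The same bounds hold for stationary points of optimization problems on the cube.

*Key words:* variational inequalities, distance to ill-conditioning, complementarity, quantitative transversality.

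## 1. Introduction

Every square matrix lies within $\varepsilon$ of a matrix whose distance to the singular ones is at least $\varepsilon$: one raises its small singular values. A random perturbation does as well, with high probability, up to a power of the dimension [12]. Estimates of this kind, joined with a condition number theorem, explain why ill-conditioning can be avoided in many numerical problems (see [2], [3]).

For variational inequalities, Zolezzi [15] defined a condition number, which measures the sensitivity of the whole solution set to the right-hand side, and a distance between problems. Under suitable restrictions he bounded the distance to ill-conditioning in terms of the reciprocal of the condition number. Local results in the same spirit are the radius theorems of [5]. These results start from a well-conditioned problem and ask how much is needed to spoil it.

Here we ask the opposite question. *Given a smooth variational inequality, how far from ill-conditioning can a perturbation of size $\varepsilon$ take it?* We call this quantity the margin. We determine its worst-case order for box constraints, that is, for complementarity problems with bounded variables. For $n\ge 2$ and $\varepsilon\le\min\{1/n,2^{-40}\}$, the least margin $\mu(n,\varepsilon)$ among normalized $C^{1,1}$ operators on $[0,1]^n$ satisfies

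$$(*)\qquad \varepsilon^{C_0\kappa}\le\mu(n,\varepsilon)\le\varepsilon^{\kappa/55},\qquad \kappa=1+\frac{\log n}{\log\log(1/\varepsilon)},$$

where $C_0$ is an absolute constant. In particular $\mu(n,1/n)=\exp(-\Theta(\log^2n/\log\log n))$ as $n\to\infty$.

Generic regularity is known for smooth complementarity problems [11] and for semi-algebraic problems [6], without a quantitative margin. The closest quantitative results are Yomdin's version of Sard's theorem [14] and the transversality estimates of Donaldson [4] and Mohsen [8]. There the dimension is fixed and the constants depend on it. Moreover the cube has $3^n$ faces, so a union bound over the faces loses an exponential factor. To our knowledge, neither a subexponential loss nor an obstruction to a polynomial one was known.

Both bounds in $(*)$ reflect one mechanism. A nearly degenerate complementarity pair can act as a binary switch. About $\log(1/\varepsilon)$ switches can tune another pair to a precision finer by a power of $\varepsilon$, and this can be repeated. Conversely, at the cost of a power of $\varepsilon$, a random perturbation divides the number of nearly degenerate pairs by about $\log(1/\varepsilon)$. We borrow from [4] the scheme of assembling local perturbations on a grid. The use of the local lemma on sets of small local dimension is familiar from metric embeddings, see [9].

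Section 2 contains the definitions. The two bounds are stated in Section 3, and optimization problems are treated in Section 4. In Section 5 we obtain $(*)$. All proofs are in Section 6.

## 2. Notations, basic definitions and assumptions

We identify $\mathbb R^n$, with the Euclidean norm $|\cdot|$, with its dual. Matrices carry the operator norm, and logarithms are natural. Let $K=[0,1]^n$, and let $\Omega$ be a ball of center $0$ and positive radius. An operator $A:K\to\mathbb R^n$ defines the problem $Q$: for $p\in\Omega$, find $x\in K$ such that
$$\langle A(x)-p,\,z-x\rangle\ge0\quad\text{for every } z\in K.$$
Equivalently, for every index $i$,
$$A_i(x)\ge p_i\ \text{ if }x_i=0,\qquad A_i(x)=p_i\ \text{ if }0<x_i<1,\qquad A_i(x)\le p_i\ \text{ if }x_i=1.\tag{1}$$
We write $S(p)$ for the set of solutions. It is nonempty if $A$ is continuous [7]. Following [15], we put
$$\operatorname{dist}(Q,Q')=\|A-A'\|_\infty+\operatorname{Lip}(A-A'),\qquad
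\operatorname{cond}Q=\limsup_{p',p''\to0}\frac{\operatorname{hausd}[S(p'),S(p'')]}{|p'-p''|},$$
where hausd is the Hausdorff distance. The set $IC$ of ill-conditioned problems consists of those with infinite condition number, including those unsolvable for arbitrarily small $p$.

The *margin* of $Q$ at level $\varepsilon$ is
$$\operatorname{marg}(Q,\varepsilon)=\sup\{\operatorname{dist}(Q',IC):\operatorname{dist}(Q,Q')\le\varepsilon\}.$$
Let $\mathcal F_n$ be the set of problems whose operator is $C^1$ on $K$, with $\|DA\|\le2$ and $\operatorname{Lip}DA\le1$. We define
$$\mu(n,\varepsilon)=\inf\{\operatorname{marg}(Q,\varepsilon):Q\in\mathcal F_n\}.$$
Throughout, $L=\log(1/\varepsilon)$ and $\kappa=1+\log n/\log L$. Our usual assumption is
$$n\ge2,\qquad 0<\varepsilon\le\min\{1/n,\,2^{-40}\}.\tag{2}$$

**Example 1.** Let $A$ be monotone and Lipschitz, and let $\alpha=\varepsilon/(1+\sqrt n)$. The operator $A(x)+\alpha x$ is within $\varepsilon$ of $A$. Every operator at distance less than $\alpha$ from it is Lipschitz and strongly monotone, hence well-conditioned. So $\operatorname{marg}(Q,\varepsilon)\ge\varepsilon/(1+\sqrt n)$.

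**Example 2.** Lipschitz continuity alone gives no margin. Let $n=1$ and $A(x)=-1/4+\int_0^x\varphi$. Here $\int_0^1\varphi=1/2$, and $\varphi$ takes each of its two values $\pm1$ on a set of positive measure in every interval. An operator $B$ within $1/5$ of $A$ has an interior zero and is monotone on no interval. Hence local maximizers $x$ of $B$ accumulate at that zero. The solution mapping is discontinuous at each value $B(x)$, so $\operatorname{marg}(Q,1/5)=0$.

## 3. Upper and lower bounds

We begin with affine problems that no small perturbation can take far from ill-conditioning.

**Theorem 3.** *Let $0<\varepsilon\le2^{-40}$, and let $k\ge1$ be an integer with $L^k\le\min\{n,\varepsilon^{-1/6}\}$. There are $b\in\mathbb R^n$ and a symmetric matrix $H$ with $\|H\|\le1/4$ such that the problem $Q\in\mathcal F_n$ defined by*
$$A(x)=b+Hx-x$$
*has the following property. Every $Q'$ with $\operatorname{dist}(Q,Q')\le\varepsilon$ becomes ill-conditioned when a suitable constant vector of norm at most $\varepsilon^{k/8}$ is added to its operator. In particular $\operatorname{marg}(Q,\varepsilon)\le\varepsilon^{k/8}$.*

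The next result shows that nothing substantially worse can happen.

**Theorem 4.** *There is an absolute constant $C_0$ such that, under (2), for every $Q\in\mathcal F_n$ there is a smooth $g$ for which the problem $Q'$ defined by $A+g$ satisfies*
$$\operatorname{dist}(Q,Q')\le\varepsilon,\qquad \operatorname{dist}(Q',IC)\ge\varepsilon^{C_0\kappa},\qquad \operatorname{cond}Q'\le\varepsilon^{-C_0\log(2\kappa)}.$$

**Remark 5.** In Theorem 3 every principal submatrix of $DA$ is within $1/4$ of minus the identity. The obstruction is therefore due to complementarity, and not to nearly singular Jacobians.

## 4. Optimization problems

If $A=\nabla f$, then $S(p)$ is the set of stationary points of $f-\langle p,\cdot\rangle$ on $K$. Convex functions with Lipschitz gradient are covered by Example 1. For nonconvex functions, both bounds can be realized without leaving the class of gradients.

**Theorem 6.** *The operator in Theorem 3 is the gradient of a strongly concave quadratic function. If the operator $A$ in Theorem 4 is a gradient, then $g$ can be chosen to be a gradient.*

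We define $\mu_\nabla(n,\varepsilon)$ like $\mu(n,\varepsilon)$, but admitting only gradient operators: for $Q$, for $Q'$ and for the elements of $IC$.

## 5. The order of the margin

The previous results combine as follows.

**Theorem 7.** *Assume (2). Then*
$$\varepsilon^{C_0\kappa}\le\mu(n,\varepsilon)\le\varepsilon^{\kappa/55},$$
*and the same inequalities hold for $\mu_\nabla(n,\varepsilon)$.*

**Remark 8.** In the range (2), the margin is bounded below by a fixed power of $\varepsilon$ exactly when $n$ is bounded by a fixed power of $\log(1/\varepsilon)$. In particular, no bound $\mu(n,\varepsilon)\ge(\varepsilon/n)^{C}$ with $C$ absolute holds in this range. Since $\mu$ is nondecreasing in $\varepsilon$, Theorem 7 also gives a quasi-polynomial lower bound for larger $\varepsilon$, but we do not claim that it is sharp there. Theorem 4 is an existence result, and no efficient construction of $g$ is asserted.

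## 6. Proofs and auxiliary results

We write $P_U$ for the orthogonal projection onto a subspace $U$. If $\Theta$ is a set of indices, $P_\Theta$ is the corresponding coordinate projection.

**Proof of Theorem 3.** Put
$$\omega=\varepsilon^{1/2},\quad \eta=\varepsilon^{1/8},\quad D_s=\eta^s/2,\quad m=\lceil\log_2(1/\omega)\rceil,\quad M=(m+1)^k.$$
Since $m+1\le L$, we have $M\le\min\{n,\omega^{-1/3}\}$.

*The operator.* Define rooted trees recursively. The tree $\mathcal T_0$ is one vertex, of height $0$. The root of $\mathcal T_s$ has height $s$, and its children are the roots of $m$ copies of each of $\mathcal T_0,\dots,\mathcal T_{s-1}$. Then $\mathcal T_s$ has $(m+1)^s$ vertices. Identify the vertices of $\mathcal T_k$ with $M$ of the indices, and call the root $o$. The remaining indices are given height $0$. Let $s_i$ denote the height of $i$.

If $j$ is the $l$-th child of $i$ among those of a given height, put $H_{ij}=H_{ji}=\omega2^{-l}$. All other entries vanish. Comparing with the Frobenius norm, $\|H\|\le\omega\sqrt M$. Put
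$$b_i=D_{s_i}-\frac\omega2\sum_{u<s_i}D_u .$$

Let $Q'$ have operator $A+g$, with $\|g\|_\infty+\operatorname{Lip}g\le\varepsilon$. Extend $g$ to $\mathbb R^n$ by composing it with the projection onto $K$, and put $y(x)=b+Hx+g(x)$. The operator of $Q'$ is $y(x)-x$, and
$$\operatorname{Lip}y\le2\omega\sqrt M\le1/4 .$$
So for every set $\Theta$ of indices the equation $x=P_\Theta y(x)$ has exactly one solution.

*Setting the switches.* We construct $\emptyset=\Theta_0\subset\dots\subset\Theta_k$, where $\Theta_s$ consists of tree vertices of height less than $s$. Let $x^s$ be the solution corresponding to $\Theta_s$. We require that, whenever $s_i\ge s$,
$$\xi_i^s:=y_i(x^s)-D_{s_i}+\frac\omega2\sum_{s\le u<s_i}D_u\quad\text{satisfies}\quad|\xi_i^s|\le\frac{\omega D_s}4 .\tag{3}$$
For $s=0$ we have $x^0=0$ and $\xi^0_i=g_i(0)$, so (3) holds.

Assume (3) for some $s<k$, and let $s_i>s$. The number $1/2-\xi_i^s/(\omega D_s)$ lies in $[1/4,3/4]$. Hence it is within $2^{-m}\le\omega$ of a sum of distinct numbers $2^{-l}$ with $1\le l\le m$. Select the corresponding children of $i$ of height $s$. Do this for every such $i$, and add all the selected vertices to $\Theta_s$ to obtain $\Theta_{s+1}$. Let $v$ equal $D_s$ on the selected vertices and $0$ elsewhere. The only neighbors of $i$ of height $s$ are its children, so
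$$|\xi_i^s+(Hv)_i-\omega D_s/2|\le\omega^2D_s\qquad(s_i>s).\tag{4}$$

The increment $z=x^{s+1}-x^s$ satisfies
$$z=P_{\Theta_{s+1}}[y(x^{s+1})-y(x^s)]+P_{\Theta_{s+1}\setminus\Theta_s}\,y(x^s).$$
By (3) for the vertices of height $s$, the last term is within $\sqrt M\omega D_s/4$ of $v$. Therefore
$$|z|\le2\sqrt M D_s,\qquad|z-v|\le5\omega MD_s.\tag{5}$$
For $s_i>s$ we have
$$\xi_i^{s+1}=[\xi_i^s+(Hv)_i-\omega D_s/2]+(H(z-v))_i+g_i(x^{s+1})-g_i(x^s).$$
By (4) and (5), and since $\omega\le2^{-20}$,
$$|\xi_i^{s+1}|\le\omega^2D_s(1+5M^{3/2}+2M^{1/2})\le8\omega^{3/2}D_s\le\omega D_{s+1}/4 .$$
This completes the construction.

*A nearly degenerate solution.* Write $\bar x=x^k$ and $\Theta=\Theta_k$. If $s_i=s$, then (3) and (5) give
$$|y_i(\bar x)-D_s|\le\frac{\omega D_s}4+4\omega M\sum_{u\ge s}D_u\le\frac{D_s}2 .$$
Thus $0<y_i(\bar x)<1$ for every $i$. Hence $\bar x\in K$, and by (1) it solves $Q'$ for $p=0$. Moreover $o\notin\Theta$, and $\beta:=y_o(\bar x)\le\eta^k$.

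Let $e_o$ be the coordinate vector of the root. Consider the problem $Q''$ with operator $y(x)-x-\beta e_o$. It still has the solution $\bar x$ for $p=0$. We claim that a fixed neighborhood of $\bar x$ contains no solution for $p=te_o$ with $t>0$.

Let $x$ be such a solution, close to $\bar x$. For $i\in\Theta$ we have $0<x_i<1$, hence $x_i=y_i(x)$. For $i\notin\Theta\cup\{o\}$ we have $y_i(x)-x_i>0$, hence $x_i=0$. So $x=P_\Theta y(x)+x_oe_o$, which gives $|x-\bar x|\le4x_o/3$. Consequently
$$y_o(x)-x_o-\beta\le x_o/3-x_o<t .$$
This contradicts (1), because $x_o<1$. The claim shows that $Q''\in IC$. ∎

We turn to Theorem 4. From now on (2) is assumed, and $c$ denotes positive absolute constants which may change at each occurrence. Since $n\ge2$, constant factors can be absorbed in $n^c$.

For $x\in K$ let $J(x)=\{i:0<x_i<1\}$. We call $x$ a *$\rho$-solution* of $A$ if (1) holds for some $|p|\le\rho$. An index $i$ is *$\rho$-degenerate* at $x$ if
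$$\min\{x_i,1-x_i\}\le\rho\quad\text{and}\quad|A_i(x)|\le\rho.$$
For a linear map $T$, let $\nu(T,\sigma)$ be the largest dimension of a subspace on which $|Tv|<\sigma|v|$ for $v\neq0$.

Let $d,r\ge0$ be real numbers. A $C^1$ operator $A$ is *of type* $(d,r,\sigma,\rho)$ if $\operatorname{Lip}DA\le1/\rho$ and, at every $\rho$-solution $x$,

- at most $d$ indices are $\rho$-degenerate;
- $\nu(DA(x)_{JJ},\sigma)\le r$, where $J=J(x)$.

The type is preserved if $d$ or $r$ is increased.

**Lemma 9.** *If the operator $A$ of $Q$ is of type $(0,0,\sigma,\rho)$, then every problem within $\min\{\sigma,\rho\}/4$ of $Q$ has condition number at most $2/\sigma$.*

**Proof.** Let $B$ be the operator of such a problem and $S$ its solution mapping. Let $|p|<\rho/4$, $x\in S(p)$ and $J=J(x)$. Then $x$ is a $\rho$-solution of $A$. Hence $|B_i(x)-p_i|>\rho/2$ for $i\notin J$, and $T=DA(x)_{JJ}$ satisfies $\|T^{-1}\|\le1/\sigma$.

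Near $x$, in the face containing $x$ in its relative interior, $B_J$ differs from $T$ by a map with Lipschitz constant at most $\sigma/2$. By the contraction principle, for $p'$ near $p$ this face contains a point $x'$ with
$$B_J(x')=p'_J,\qquad|x'-x|\le(2/\sigma)|p'-p|.$$
The strict inequalities in (1) persist, so $x'\in S(p')$.

Now let $|p|,|p'|<\rho/4$ and $x\in S(p)$. Consider the $t\in[0,1]$ for which $S(p+t(p'-p))$ contains a point within $(2/\sigma)t|p'-p|$ of $x$. They form a closed set containing $0$, and by the above its maximum is $1$. As $S$ has nonempty values, the conclusion follows. ∎

A *Gaussian matrix of size $w$* has independent $N(0,w^2)$ entries. A *symmetric Gaussian matrix of size $w$* has independent centered Gaussian entries on and above the diagonal, with variances $2w^2$ and $w^2$ respectively. Both laws are orthogonally invariant. Estimates of the following kind are well known, see [13], [10]. We prove the crude form that we need.

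**Lemma 10.** *Let $\Gamma=\Gamma_0+W$ be an $m\times m$ matrix, where $\Gamma_0$ is fixed and $W$ is Gaussian of size $w$, or else $\Gamma_0$ is fixed and symmetric and $W$ is symmetric Gaussian of size $w$. For $1\le j\le m$ and $u>0$, the probability that $j$ singular values of $\Gamma$ are at most $u$ does not exceed $(2m^4u/w)^{j^2/2}$.*

**Proof.** We may suppose $2m^4u\le w$. Let $N$ be an $m\times j$ matrix with orthonormal columns, and choose $j$ rows $I$ maximizing $|\det N_I|$. By Cramer's rule the entries of $NN_I^{-1}$ have modulus at most $1$. Hence $\|N_I^{-1}\|\le m$, that is,
$$N_IN_I^T\succeq m^{-2}\,\mathrm{Id}.\tag{6}$$

In the first case, $\Gamma^{-1}$ exists almost surely, and on our event it has $j$ singular values at least $1/u$. Apply (6) to the corresponding left singular vectors, and repeat the argument for the transpose of the selected rows. We obtain a $j\times j$ submatrix of $\Gamma^{-1}$ whose inverse has norm at most $m^2u$. By the block inversion formula, this inverse is a $j\times j$ block of $\Gamma$ minus a function of the entries outside that block. Given those entries, each of $j^2$ independent variables must lie in an interval of length $2m^2u$. So the probability is at most $m^{2j}(m^2u/w)^{j^2}$.

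In the second case put $R=(\Gamma-\mathrm iu)^{-1}$. On our event $\operatorname{Im}R\succeq NN^T/(2u)$, where $N$ consists of $j$ eigenvectors. By (6), for some $I$ we have $\operatorname{Im}R_{II}\succeq(2m^2u)^{-1}\mathrm{Id}$, so $\|R_{II}^{-1}\|\le2m^2u$. Again $R_{II}^{-1}$ is $\Gamma_{II}$ minus a function of the other entries. So the probability is at most $m^j(2m^2u/w)^{j(j+1)/2}$.

Both bounds imply the stated one. ∎

We shall use the Lovász local lemma in the following form [1, Corollary 5.1.2]. Suppose that each of finitely many events has probability at most $\pi$, and is mutually independent of all the others except at most $D-1$. If $3\pi D\le1$, then with positive probability none of them occurs.

The next lemma is the main step. It offers two ways to continue. The first keeps $r$ and loses little in $\sigma$, while the second reduces $r$ at a greater cost.

**Lemma 11.** *There is an absolute constant $a\ge2$ with the following property. Let $A$ be of type $(d,r,\sigma,\rho)$, with $\sigma,\rho\le\varepsilon$ and $\operatorname{Lip}A\le3$. Put*
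$$h=\frac{d+r\log n}{L},\qquad\sigma'=\varepsilon^a\sigma,\qquad\rho'=\varepsilon^{a+2}\sigma^2\rho .$$
*Then there is a smooth $g$ with $\|g\|_\infty+\operatorname{Lip}g\le\sigma/8$ such that $A+g$ is of both types*
$$(h/4,\ r,\ \sigma/2,\ \rho')\qquad\text{and}\qquad(h/4,\ \sqrt h/2,\ \sigma',\ \rho').$$
*If $A$ is a gradient, so is $g$.*

**Proof.** The constants $c$ below do not depend on $a$, which is fixed at the end.

*Step 1. The random perturbation.* Put
$$\ell=\frac{\sigma\rho}{100\sqrt n},\qquad\gamma=\frac{\ell}{n+1},\qquad\tau=\frac{\sigma\gamma}{100},\qquad t=\frac{\sigma'\ell}{12}.$$
By (2),
$$\rho'\le\tau/2,\qquad\tau\le\rho/2,\qquad\sqrt n\,\rho'\le\gamma/4,\qquad6\sqrt n\,\rho'\le t.\tag{7}$$
Let $E$ be the set of $\tau$-solutions of $A$.

Consider the $n+1$ grids of cubes
$$C=i\gamma(1,\dots,1)+\ell z+[0,\ell]^n,\qquad z\in\mathbb Z^n,\quad i=0,\dots,n.$$
Let $x_C$ be the center of $C$. The *core* of $C$ is the concentric closed cube of side $\ell-\gamma$, and $C^+$ is that of side $\ell-\gamma/2$. A given coordinate can keep a point out of the cores of at most one grid. Hence the cores cover $\mathbb R^n$. Call $C$ *active* if its core meets $E$.

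Take smooth functions $\chi_C$, products of functions of one variable, which equal $1$ on $C^+$, are supported in the interior of $C$, and satisfy $\|D^i\chi_C\|\le n^c\ell^{-i}$ for $i\le3$.

Independently for each active $C$, take a vector $b_C$ with independent $N(0,w^2\ell^2)$ entries and an independent Gaussian matrix $W_C$ of size $w$. The matrix is taken symmetric Gaussian if $A$ is a gradient. Condition the pair on
$$|b_C|\le3nw\ell,\qquad\|W_C\|\le3nw.\tag{8}$$
By Markov's inequality, (8) has probability at least $1/2$. Define
$$g(x)=\sum_{C\text{ active}}\chi_C(x)\,[b_C+W_C(x-x_C)].$$
If $A$ is a gradient, define $g$ instead as the gradient of
$$\sum_{C\text{ active}}\chi_C(x)\big[\langle b_C,x-x_C\rangle+\tfrac12\langle W_C(x-x_C),x-x_C\rangle\big].$$
In both cases, the contribution of $C$ to $g$ on $C^+$ is $b_C+W_C(x-x_C)$.

At most $n+1$ supports contain a given point, so $\|D^ig\|\le n^cw\ell^{1-i}$ for $i=0,1,2$. We fix $w=\sigma n^{-c}$, with $c$ so large that
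$$\|g\|_\infty\le\tau/2,\qquad\|Dg\|\le\sigma/16,\qquad\|D^2g\|\le\sigma/\ell.\tag{9}$$

Write $\tilde A=A+g$. Then $\operatorname{Lip}D\tilde A\le2\sigma/\ell\le1/\rho'$. Every $\rho'$-solution $x$ of $\tilde A$ belongs to $E$, and therefore $\nu(D\tilde A(x)_{JJ},\sigma/2)\le r$ for $J=J(x)$.

Put $q=\lfloor h/4\rfloor+1$ and $j=\lfloor\sqrt h/2\rfloor+1$. Call an active cube *bad* if its core contains a $\rho'$-solution $x$ of $\tilde A$ such that, with $J=J(x)$, either

(α) at least $q$ indices are $\rho'$-degenerate for $\tilde A$ at $x$, or

(β) $\nu(D\tilde A(x)_{JJ},\sigma')\ge j$.

This event is a countable union of compact sets of parameters, hence measurable. It remains to show that, with positive probability, no cube is bad.

*Step 2. The local structure of $E$.* Fix an active cube $C$ and a point $x^0\in E$ in its core. Let $B$ be the ball of center $x^0$ and radius $\sigma\rho/32\ge3\sqrt n\,\ell$. On $B\cap K$, any two values of $DA$ differ by at most $\sigma/16$. Let $I_0$ be the set of indices which are $\rho$-degenerate for $A$ at $x^0$, so that $|I_0|\le d$.

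Let $x\in E\cap B$ and $i\notin I_0$. If $\rho<x_i^0<1-\rho$, then $\rho/2<x_i<1-\rho/2$. Otherwise $|A_i(x^0)|>\rho$. Then $|A_i(x)|>\rho/2\ge\tau$ with the same sign, and this sign determines $x_i\in\{0,1\}$ by (1). If instead $i\in I_0$, then $x_i$ is close to one determined endpoint of $[0,1]$. We conclude:

- $E\cap B$ meets the relative interiors of at most $2^d$ faces of $K$;
- every index which is $(\rho/2)$-degenerate for $A$ at a point of $E\cap B$ lies in $I_0$.

For each of these faces $\Phi$, choose $x_\Phi\in E\cap B$ in its relative interior.

We shall use the following observation. Let $T:V\to V'$ be linear, with $\dim V\le\dim V'$. Let $U$ be spanned by the right singular vectors belonging to singular values less than $\sigma$, so that $\dim U=\nu(T,\sigma)$. Let $Y=T(U^\perp)$, and let $Y'$ be its orthogonal complement in $V'$. Then
$$\dim Y'=\dim U+\dim V'-\dim V.$$
We have $|P_YTv|\ge\sigma|P_{U^\perp}v|$ and $\|P_{Y'}T\|\le\sigma$. So whenever $\|\tilde T-T\|\le\sigma/4$,
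$$|v|\le2|P_Uv|+\frac2\sigma|P_Y\tilde Tv|\quad(v\in V),\qquad\|P_{Y'}\tilde T\|\le2\sigma.\tag{10}$$
By integrating along segments, (10) applies to the increments of any map on a convex set whose derivative stays within $\sigma/4$ of $T$.

*Step 3. Dependence.* The event that $C$ is bad depends only on the variables of the active cubes meeting $C$. Any active cube whose event shares a variable with it lies in $B$.

Fix one of the grids and one face $\Phi$, with $J=J(x_\Phi)$. Apply (10) to $T=DA(x_\Phi)_{JJ}$, for which $\dim U\le r$. If $x,x'\in E\cap B$ lie in the relative interior of $\Phi$, then $|A_J(x)|,|A_J(x')|\le\tau$. Hence
$$|x-x'|\le2|P_U(x-x')|+\gamma/25 .$$
Distinct cores of one grid are at least $\gamma$ apart. So points of this kind in distinct cores have projections on $U$ at least $\gamma/3$ apart. These projections lie in a ball of radius at most $n^c\gamma$, and a volume comparison shows that there are at most $n^{cr}$ of them. Summing over grids and faces, the local lemma applies with
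$$D\le(n+1)2^dn^{cr}\le\varepsilon^{-c(1+h)}.\tag{11}$$

*Step 4. The probability that $C$ is bad.* Fix the variables of all the other cubes, and write $b=b_C$, $W=W_C$. At the cost of a factor $2$, we may take $(b,W)$ to be unconditioned Gaussians and estimate the probability that $C$ is bad and (8) holds. Fix one of the faces $\Phi$, put $J=J(x_\Phi)$, and consider witnesses $x$ in the relative interior of $\Phi$.

In case (α), the degenerate indices lie in $I_0$, by (7), (9) and Step 2. Fix a set $I\subset I_0$ of $q$ of them. There are at most $2^d$ choices. In case (β), put $I=\emptyset$.

Move the coordinates of $x$ in $I\cap J$ to the nearby endpoints. We obtain a point $x'$ in a face $\Phi'$ which depends only on $\Phi$ and $I$. Since $|x'-x|\le\sqrt n\rho'$, we have $x'\in C^+$. Put
$$V=\mathbb R^{J\setminus I},\qquad V'=\mathbb R^{J\cup I},\qquad T=DA(x_\Phi)_{J\cup I,\,J\setminus I}.$$
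Let $F$ be the restriction of $\tilde A_{J\cup I}$ to the convex set $\Phi'\cap C^+$. Then $\dim V'-\dim V=|I|$, and by (7)
$$|F(x')|\le6\sqrt n\,\rho'\le t.$$
Deleting columns and adding rows cannot increase $\nu$, so $r_0:=\nu(T,\sigma)\le r$. Under (8) we have $\|DF-T\|\le\sigma/4$. Let $U,Y,Y'$ be associated with $T$ as in Step 2.

We now condition on $P_Yb$ and on part of $W$. In case (α) we condition on all of $W$. In case (β) we condition on $W-P_{Y'}WP_U$. The remaining block $P_{Y'}WP_U$ is then an independent $r_0\times r_0$ Gaussian matrix of size $w$. In the gradient case $T$ is symmetric, $Y'=U$, and this block is symmetric Gaussian.

In either case the map $P_YF$ is now determined, and $P_{Y'}b$ is an independent Gaussian vector of dimension $r_0+|I|$. We may suppose that the conditioned values are compatible with (8).

In the set $\{|P_YF|\le t\}$ choose a maximal family $\mathcal N$ of points whose projections on $U$ are $t/\sigma$-separated. It depends only on the conditioned values, and
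$$|\mathcal N|\le(3\sqrt n\,\ell\sigma/t)^{r_0}.$$
By (10), some $y\in\mathcal N$ satisfies
$$|x'-y|\le6t/\sigma,\qquad|P_{Y'}F(y)|\le13t.\tag{12}$$
For fixed $y$ and $W$, the second inequality confines $P_{Y'}b$ to a ball of radius $13t$. This has probability at most $(11t/(w\ell))^{r_0+|I|}$. Multiplying by $|\mathcal N|$ gives at most
$$(33\sqrt n\,\sigma/w)^{r_0}\,(11t/(w\ell))^{|I|}\le n^{cr}(n^c\varepsilon^a)^{|I|}.\tag{13}$$
This is our bound in case (α).

In case (β) we have $x'=x$, and we gain a further factor from $W$. By (12),
$$\|DF(y)-DF(x)\|\le12t/\ell=\sigma'.$$
So $|DF(y)v|\le2\sigma'|v|$ on a subspace of dimension $j$.

Let $Z=\ker P_YDF(y)$, which depends only on the conditioned values. We have $\dim Z\ge r_0$, and $P_U$ is injective on $Z$ by (10). Thus $P_U:Z\to U$ is bijective. Define $\Gamma:U\to Y'$ by
$$\Gamma P_Uz=P_{Y'}DF(y)z,\qquad z\in Z.$$
Then $\Gamma$ is the block $P_{Y'}WP_U$ plus a conditioned matrix. In the gradient case it is a Schur complement of the symmetric matrix $DF(y)$, hence symmetric.

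Take $v$ in the above subspace, and let $z\in Z$ satisfy $P_Uz=P_Uv$. Applying (10) to $v-z$ and to $v$ gives
$$|v-z|\le4\sigma'|v|/\sigma,\qquad|v|\le4|P_Uv|.$$
Therefore
$$|\Gamma P_Uv|\le2\sigma'|v|+2\sigma|v-z|\le40\sigma'|P_Uv| .$$
So $j\le r_0$, and $j$ singular values of $\Gamma$ are at most $40\sigma'$. By Lemma 10 this has probability at most $(n^c\varepsilon^a)^{j^2/2}$. The estimate for $P_{Y'}b$ holds for every $W$, so this factor multiplies (13), taken with $I=\emptyset$.

*Step 5. Conclusion.* Both $q$ and $j^2$ are at least $\max\{1,h/4\}\ge(1+h)/5$. Recall that $n\le1/\varepsilon$ and $d+r\log n=hL$. Summing over $\Phi$ and $I$ we find, for $a$ large, that $C$ is bad with probability at most
$$\pi=4\cdot4^dn^{cr}(n^c\varepsilon^a)^{(1+h)/10}\le\varepsilon^{(a/10-c)(1+h)}.$$
By (11), $3\pi D\le1$ if $a$ is a sufficiently large absolute constant. The local lemma completes the proof. ∎

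**Proof of Theorem 4.** The given operator is trivially of type $(n,n,\varepsilon,\varepsilon)$. We apply Lemma 11 repeatedly. A step is of the *first* or of the *second kind*, according to which of the two types we retain. Each step at least halves $\sigma$. Hence the perturbations add up to at most $\varepsilon/4$ in the distance, and the Lipschitz constants of the operators stay below $3$. Note that always $h\le r+d/L$.

Put $n_i=n^{2^{-i}}$. Phase $i=0,1,\dots$ starts with $d\le n_i^2$ and $r\le n_i$. It begins with
$$m_i=\lceil\log n_i/\log L\rceil\le1+2^{-i}\kappa$$
steps of the first kind. Each replaces $d$ by at most $(n_i+d/L)/4$. By induction, after $m$ of them $d\le n_i/2+n_i^2/L^m$. So after $m_i$ of them $h\le2n_i$. The phase ends with one step of the second kind. This gives $d\le n_i/2\le n_{i+1}^2$ and $r\le n_{i+1}$, as required for the next phase.

We stop at the start of phase $N$, where $N$ is chosen as follows.

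- If $\log n\le\sqrt L$, let $N$ be the first index with $n_N\le\sqrt L$. Then $h\le2$ and $N\le1+\log_2(2\kappa)$.
- If $\log n>\sqrt L$, let $N$ be the first index with $n_N\le2$. Then $h\le2+4/L$ and $N\le c\log L$. Here $\kappa\ge\sqrt L/\log L$.

In both cases $h<4$ and $N\le c\log(2\kappa)$. One last step of the second kind gives $d<1$ and $r<1$. The resulting operator is therefore of type $(0,0,\sigma,\rho)$.

It remains to estimate $\sigma$ and $\rho$. There are at most $c\kappa\le cL$ steps in all, so the steps of the first kind together reduce $\sigma$ by a factor no smaller than $\varepsilon^c$. Count the last step as phase $N$. Then $\sigma\ge\varepsilon^{c(i+1)}$ throughout phase $i$, and each step of that phase multiplies $\rho$ by at least $\varepsilon^{c(i+1)}$. Thus at the end
$$\frac{\log(1/\rho)}{L}\le c\sum_{i=0}^N(i+1)(2+2^{-i}\kappa)\le c\,[(N+1)^2+\kappa]\le c\kappa,\qquad\frac{\log(1/\sigma)}{L}\le c\log(2\kappa).$$
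Lemma 9 now gives the stated bounds. ∎

**Proof of Theorem 6.** The matrix $H-\mathrm{Id}$ in Theorem 3 is symmetric and negative definite. If $A$ is a gradient, then so is every perturbation supplied by Lemma 11 in the proof of Theorem 4. ∎

**Proof of Theorem 7.** The lower bounds follow from Theorems 4 and 6.

For the upper bounds, note first that the operator $A=0$ is ill-conditioned. Indeed $S(0)=K$, while $S(p)$ is a proper face for $p\ne0$. Hence both $\mu$ and $\mu_\nabla$ are at most $\varepsilon$.

Next let $k=\lfloor\log n/(6\log L)\rfloor$, so that $L^k\le n^{1/6}\le\varepsilon^{-1/6}$. If $k\ge1$, Theorem 3 bounds $\mu$ by $\varepsilon^{k/8}$. It bounds $\mu_\nabla$ as well, because adding a constant to a gradient gives a gradient. Since $\kappa\le7+6k\le55\max\{1,k/8\}$, the proof is complete. ∎
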